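# Reflection symmetry and the equality of duals for nonconvex composed optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider constraints $g(G(x))\le 0$ with a fixed, possibly nonconvex inner map $G:\mathbb R^n\to\mathbb R^l$. We ask when the Fenchel and the Fenchel-Lagrange dual have the same value for every objective function and every convex, componentwise increasing $g$ satisfying Slater's condition. Assume that $G$ is real analytic and that some nonnegative combination of its components is strongly convex. If the Jacobian of $G$ has rank $n$ at one point, we prove that the two duals agree in this sense exactly when $G$ is invariant under a finite, possibly trivial group generated by (possibly nonlinear) reflections and satisfies a pointwise Hessian condition relative to their mirrors. In the absence of such a symmetry, convexity of $G$ is therefore necessary. Every finite reflection group occurs. For maps of arbitrary rank we prove a different necessary and sufficient condition. Under the same assumptions, we also obtain a normal form for the quadratic maps of rank $n$ whose semidefinite relaxation gives the convex hull for every right-hand side.

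**Key words** Conjugate duality, Composed functions, Hidden convexity, Reflection groups, Semidefinite relaxation

**AMS subject classification** 49N15, 90C26, 90C46, 20F55

## 1 Introduction

Many constraints in optimization have the form $g(G(x))\le0$, where the inner map $G$ lists the quantities of interest and the outer function $g$ describes how they are bounded or traded against each other. Wanka, Boţ and Vargyas [17] attached to such problems a Lagrange dual $(D_L)$, a Fenchel dual $(D_F)$ and a Fenchel-Lagrange dual $(D_{FL})$. The last one is the most explicit, since it involves only the conjugates of the separate data. They proved that $(D_F)$ and $(D_{FL})$ have the same value, for any objective function, if $G$ is convex, $g$ is convex and increasing, and a Slater-type condition holds. The proof rests on the formula
$$(g\circ G)^*(p)=\min_{q\in\mathbb R^l_+}\big\{g^*(q)+(q^TG)^*(p)\big\}. \tag{1}$$

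Formula (1) goes back to Kutateladze [12]. It has been extended in many ways, for instance in [7], [6] and [16], in settings where $g\circ G$ is convex. Nearly convex problems are treated in [5]. Some truly nonconvex problems are also known to have exact duals. This was shown for separable quadratic problems in [2] and [3], and for quadratic problems with repeated eigenvalues in [1] and [18]. Lewis [14] developed a conjugate calculus for functions that are invariant under suitable groups. These results start from a special structure and deduce duality from it.

The aim of this paper is to go in the other direction and find the structure that duality forces. We assume that $G$ is real analytic and that some nonnegative combination $\varphi$ of its components is strongly convex. Our main result, Theorem 3, concerns maps with $n$ functionally independent components. For $\varphi(x)=|x|^2$ it reads as follows. *The duals $(D_F)$ and $(D_{FL})$ have the same value for all objective functions and all convex increasing $g$ satisfying Slater's condition if and only if there is a finite orthogonal reflection group which leaves $G$ invariant and for which $\nabla^2(q^TG)(x)$ is positive semidefinite whenever $q\ge0$ and the vectors $x$ and $\nabla(q^TG)(x)$ lie in the same open Weyl chamber.* The trivial group gives back the convex maps. No symmetry is assumed in advance: the reflections are constructed from the equality of the duals.

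The paper is arranged in the following way. Section 2 introduces the notions we need, and section 3 recalls the three duals. In section 4 we compare their values, first for continuous maps, then for analytic maps of any rank, and finally for maps of rank $n$. Section 5 treats quadratic maps and shows that every finite reflection group occurs. It also shows that neither the rank condition nor the existence of $\varphi$ can be dropped from the main result.

## 2 Preliminaries

Inequalities between vectors are understood componentwise, $q>0$ means that all components are positive, and $\mathbf 1=(1,\dots,1)^T$. A function $g:\mathbb R^l\to\mathbb R$ is *increasing* if $w\le z$ implies $g(w)\le g(z)$. Its conjugate $g^*$ is then infinite outside $\mathbb R^l_+$ ([17, Proposition 1]). A null set is a set of Lebesgue measure zero. We use Sard's theorem, the basic properties of the Brouwer degree [8], and the fact that a real analytic set is a countable union of analytic submanifolds [4].

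Throughout, $G:\mathbb R^n\to\mathbb R^l$ is continuous and satisfies

$$(A)\qquad \varphi:=c^TG\ \text{ is strongly convex for some }c\in\mathbb R^l_+ .$$

For quadratic maps this is the usual definiteness assumption (cf. [18]). Put
$$S(z)=\{x\in\mathbb R^n:G(x)\le z\},\qquad \sigma(z,p)=\sup_{x\in S(z)}p^Tx .$$
Since $\varphi\le c^Tz$ on $S(z)$, the sets $S(z)$ are compact and $D=\{z:S(z)\ne\emptyset\}$ is closed. Given two points $x^0,x^1$, we write $x^\lambda=(1-\lambda)x^0+\lambda x^1$, and we define $z^\lambda$ in the same way.

**Definition 1** *The map $G$ is hull convex if $x^\lambda\in\operatorname{conv}S(z^\lambda)$ whenever $x^0\in S(z^0)$, $x^1\in S(z^1)$ and $\lambda\in[0,1]$.*

It suffices to check this for $z^j=G(x^j)$. An equivalent condition is that $\sigma(\cdot,p)$ is concave for every $p$.

Now let $G$ be of class $C^2$ and let $e$ be a unit vector. The function
$$\tau\mapsto\int_0^1e^T\nabla\varphi(x+u\tau e)\,du$$
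equals $(\varphi(x+\tau e)-\varphi(x))/\tau$ for $\tau\neq0$. Its derivative is bounded below by a positive constant, so it has exactly one zero $\tau_e(x)$.

**Definition 2** *The reflection in direction $e$ is the map $s_e(x)=x+\tau_e(x)e$.*

On each line parallel to $e$, the involution $s_e$ exchanges the points with equal values of $\varphi$. For $\varphi(x)=|x|^2$ it is the orthogonal reflection in $e^\perp$. If $\varphi$ is analytic, then so is $s_e$, by the implicit function theorem. The number $\tau_e(x)$ has the sign of $-e^T\nabla\varphi(x)$. Rolle's theorem on the line $x+\mathbb Re$ gives, for every $C^1$ function $h$,
$$h\circ s_e=h,\quad e^T\nabla\varphi(x)=0\quad\Longrightarrow\quad e^T\nabla h(x)=0. \tag{2}$$

We denote by $R_G$ the set of unit vectors $e$ with $G\circ s_e=G$. A point $x$ is called *regular* if the Jacobian $DG$ has rank $n$ at every point of the fibre $G^{-1}(G(x))$. Such a fibre is compact and discrete, hence finite.

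**Proposition 1** *(a) If $G$ is of class $C^2$ and $DG$ has rank $n$ outside a null set, then the regular points are dense.*

*(b) If $G$ is analytic and $DG$ has rank $n$ at one point, then (a) applies and $R_G$ is finite. The reflections $s_e$, $e\in R_G$, generate a finite group $W$, which is isomorphic to a group generated by linear reflections.*

*Proof* (a) Let $N$ be the set where the rank is less than $n$. Then $G(N)$ has $n$-dimensional Hausdorff measure zero. Near each point outside $N$ the map $G$ is bi-Lipschitz, so $G^{-1}(G(N))$ is a null set.

(b) Here $N$ is a proper analytic subset, hence null. Let $x$ be regular. If $w\in W$ fixes $x$, then $G\circ w=G$ and the local injectivity of $G$ give $w=\mathrm{id}$ near $x$, and therefore everywhere. Thus $w\mapsto w(x)$ maps $W$ injectively into a finite fibre. It follows that $W$ and $R_G$ are finite.

Every $w\in W$ fixes the minimizer $o$ of $\varphi$. Suppose that $Dw(o)=I$ and that $w$ has order $\nu$. The map $\psi=\sum_{j=0}^{\nu-1}w^j$ is injective near $o$ and satisfies $\psi\circ w=\psi$, so $w=\mathrm{id}$. Hence the homomorphism $w\mapsto Dw(o)$ is injective. It sends $s_e$ to the nontrivial involution $I+e\nabla\tau_e(o)^T$, which is a linear reflection. □

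We impose no growth conditions on $G$. Instead, for $G$ of class $C^1$, we fix a smooth convex function $\theta:\mathbb R\to\mathbb R$ with $\theta'>0$ and
$$\min\{\theta(\varphi(x)),\theta'(\varphi(x))\}\ge\big(1+|x|+|G(x)|+\|DG(x)\|\big)^2\quad\text{for all }x. \tag{3}$$
Such a function exists because the sublevel sets of $\varphi$ are compact.

## 3 The composed problem and its three duals

Let $F:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^m\to\mathbb R$ be arbitrary, and let $g=(g_1,\dots,g_k)^T:\mathbb R^l\to\mathbb R^k$. The primal problem is
$$(P)\qquad\inf_{x\in\mathcal A}f(F(x)),\qquad \mathcal A=\{x\in\mathbb R^n:g(G(x))\le0\}.$$
We call $g$ *admissible* if every $g_i$ is convex and increasing and $g(G(x'))<0$ for some $x'$. The number $k$ is arbitrary. The duals constructed in [17] are
$$(D_L)\qquad\sup_{t\ge0}\ \inf_{x}\big\{f(F(x))+t^Tg(G(x))\big\},$$
$$(D_F)\qquad\sup_{p,\,\xi}\Big\{-f^*(\xi)-(\xi^TF)^*(p)+\inf_{x\in\mathcal A}p^Tx\Big\},$$
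$$(D_{FL})\qquad\sup_{p,\,\xi,\,q,\ t\ge0}\big\{-f^*(\xi)-(\xi^TF)^*(p)-(t^Tg)^*(q)-(q^TG)^*(-p)\big\}.$$
By [17, Propositions 5 and 6], their optimal values always satisfy
$$v(D_{FL})\le v(D_L),\qquad v(D_{FL})\le v(D_F). \tag{4}$$
In general there is no order between $v(D_L)$ and $v(D_F)$ ([17, Remark 1]).

## 4 The relations between the duals for a fixed inner map

### 4.1 The case of continuous maps

Equality in the first inequality of (4) leaves no room beyond convexity.

**Proposition 2** *The equality $v(D_L)=v(D_{FL})$ holds for $f=\mathrm{id}$, all convex $F:\mathbb R^n\to\mathbb R$ and all admissible $g$ if and only if every component of $G$ is convex.*

*Proof* Sufficiency is [17, Theorem 3]. If $G_i$ is not convex, choose $x^0,x^1,\lambda,\gamma$ and $\delta>0$ with
$$(1-\lambda)G_i(x^0)+\lambda G_i(x^1)<\gamma<G_i(x^\lambda)-\delta .$$
Then $g(w)=w_i-\gamma$ is admissible. The continuous function $\delta+\gamma-G_i$ is negative near $x^\lambda$. It therefore has a convex majorant $F$ with $F(x^\lambda)=0$, for instance a rapidly growing function of $|x-x^\lambda|$. Taking $t=1$ gives $v(D_L)\ge\delta$.

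On the other hand, every finite value of the objective of $(D_{FL})$ has the form
$$-F^*(p)-t\gamma-(tG_i)^*(-p)\le -p^Tx^\lambda-t\gamma+(p^Tx^\lambda+t\gamma)=0 .$$
So $v(D_{FL})\le0<v(D_L)$. □

For the second inequality the situation is richer. We first express the question geometrically, in the spirit of [13].

**Theorem 1** *Let $G$ be continuous and satisfy $(A)$. The following statements are equivalent.*

*(i) $G$ is hull convex.*

*(ii) Formula (1) holds for every convex increasing $g:\mathbb R^l\to\mathbb R$ and every $p$.*

*(iii) $v(D_F)=v(D_{FL})$ for all $f$, $F$ and all admissible $g$.*

*(iv) $v(D_F)\le v(D_L)$ for all $f$, $F$ and all admissible $g$.*

*Proof* For every increasing $g:\mathbb R^l\to\mathbb R$ we have
$$(g\circ G)^*(p)=\sup_z\{\sigma(z,p)-g(z)\}. \tag{5}$$

(i) ⇒ (ii). The Young inequality gives "$\le$" in (1), so we may assume that $\alpha=(g\circ G)^*(p)$ is finite. By (5), the concave function $\sigma(\cdot,p)-\alpha$ lies below the finite convex function $g$. Hence some affine function $q^Tz-\beta$ lies between them. Then $g^*(q)\le\beta$, so $q\ge0$, and $(q^TG)^*(p)\le\alpha-\beta$.

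(ii) ⇒ (i). Let $x^j\in S(z^j)$ for $j=0,1$. For every $q\ge0$ we have $g^*(q)+(q^TG)^*(p)\ge p^Tx^\lambda-g(z^\lambda)$. Apply (1) to $g(w)=\nu\sum_i(w_i-z_i^\lambda)_+$ with $\nu\in\mathbb N$. This gives
$$\sup_x\Big\{p^Tx-\nu\sum_i(G_i(x)-z_i^\lambda)_+\Big\}\ge p^Tx^\lambda .$$
By $(A)$, the suprema are attained at points that stay bounded as $\nu\to\infty$. A cluster point $x$ lies in $S(z^\lambda)$ and satisfies $p^Tx\ge p^Tx^\lambda$. As $p$ is arbitrary, $x^\lambda\in\operatorname{conv}S(z^\lambda)$.

(i) ⇒ (iii). Fix $p$ such that $\inf_{\mathcal A}p^Tx$ is finite. Then
$$-\inf_{x\in\mathcal A}p^Tx=\sup\{\sigma(z,-p):z\in D,\ g(z)\le0\}.$$
The right-hand side is a concave maximization problem with the Slater point $G(x')$, so it has a multiplier $t\ge0$. By (5), its value is $(t^Tg\circ G)^*(-p)$. By (ii), this equals $(t^Tg)^*(q)+(q^TG)^*(-p)$ for some $q$. Thus $v(D_F)\le v(D_{FL})$, and (4) gives equality.

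(iii) ⇒ (iv). This follows from (4).

(iv) ⇒ (i). Let $x^j\in S(z^j)$ for $j=0,1$. Let $Z$ be a segment, possibly a single point, which contains $z^\lambda$ and meets $D$. We claim that
$$x^\lambda\in\operatorname{conv}\bigcup_{z\in Z}S(z). \tag{6}$$
For $\varepsilon>0$, write the polyhedron $Z+\varepsilon\mathbf 1-\mathbb R^l_+$ as $\{g\le0\}$ with nonconstant increasing affine functions $g_i$. This $g$ is admissible because $Z$ meets $D$. For $f=\mathrm{id}$ and $F(x)=p^Tx$ we have $v(D_F)=\min_{\mathcal A}p^Tx$. Averaging the Lagrangian over $x^0$ and $x^1$ gives $v(D_L)\le p^Tx^\lambda$. By (iv), $\min_{\mathcal A}p^Tx\le p^Tx^\lambda$ for all $p$. As $\varepsilon\downarrow0$, the compact sets $\mathcal A$ decrease to the union in (6), which proves the claim.

Suppose that $D$ is not convex. Then there are distinct $z^0,z^1\in D$ such that the open segment between them misses $D$. Applying (6) with $Z=[z^0,z^\lambda]$ and letting $\lambda\uparrow1$, we get $S(z^1)\subseteq\operatorname{conv}S(z^0)$. By symmetry the two sets have the same convex hull. An extreme point of this hull belongs to both sets, hence to $S(z^{1/2})$, a contradiction. So $D$ is convex, and (6) with $Z=\{z^\lambda\}$ gives (i). □

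*Remark 1* Let $G$ be hull convex, $f:\mathbb R^l\to\mathbb R$ convex and increasing, and $g$ admissible. Then the problem of minimizing $f(G(x))-p^Tx$ over $\mathcal A$ has no Lagrange duality gap. Indeed, it has the same value and, by (5), the same dual function as the convex problem $\inf\{f(z)-\sigma(z,p):g(z)\le0\}$.

### 4.2 The equivalence of $(D_F)$ and $(D_{FL})$ for analytic maps of any rank

The next two lemmas connect hull convexity with the uniqueness of minimizers.

**Lemma 1** *Let $G$ be hull convex, and let $g:\mathbb R^l\to\mathbb R$ be convex and differentiable with $\nabla g>0$. Suppose that $x^0\ne x^1$ both minimize $g(G(x))-p^Tx$. Then there are two different minimizers with the same value of $G$. If $g$ is strictly convex, then $G(x^0)=G(x^1)$.*

*Proof* Let $\mu$ be the minimal value and $z=\frac12(G(x^0)+G(x^1))$. Write $x^{1/2}=\sum_j\lambda_jy^j$ as a convex combination with $\lambda_j>0$ and $y^j\in S(z)$. Then
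$$\mu\le\sum_j\lambda_j\big(g(G(y^j))-p^Ty^j\big)\le g(z)-p^Tx^{1/2}\le\mu .$$
So every $y^j$ is a minimizer and $G(y^j)=z$. Since $\varphi(y^j)=c^Tz>\varphi(x^{1/2})$, the points $y^j$ are not all equal. If $g$ is strictly convex, equality in the last step forces $G(x^0)=G(x^1)$. □

The second lemma is a form of the classical principle that a differentiable dual function leaves no gap (cf. [10, Chapter XII]).

**Lemma 2** *Let $\tilde G:\mathbb R^n\to\mathbb R^N$ be a map whose components include those of $G$, and put $d_p(q)=\inf_x\{q^T\tilde G(x)-p^Tx\}$. Suppose that, for all $p$ in a dense set,*

*(a) $d_p$ is finite at some $q>0$;*

*(b) at every $q>0$ where $d_p$ is finite, it is differentiable with gradient $\tilde G(x)$ for some $x$ attaining the infimum.*

*Then $G$ is hull convex.*

*Proof* Fix such a $p$, points $x^0,x^1$ and $\lambda\in[0,1]$. Put $z^j=G(x^j)$ and $\tilde z=(1-\lambda)\tilde G(x^0)+\lambda\tilde G(x^1)$. Then $d_p(q)-q^T\tilde z\le-p^Tx^\lambda$ for all $q$. Hence, for $\delta>0$, the upper semicontinuous function
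$$d_p(q)-q^T\tilde z+\delta\sum_i(\log q_i-q_i)$$
attains a finite maximum on $\{q>0\}$. The corresponding point $x$ satisfies $\tilde G_i(x)-\tilde z_i=\delta(1-1/q_i)<\delta$ and
$$p^Tx\ge p^Tx^\lambda+q^T(\tilde G(x)-\tilde z)\ge p^Tx^\lambda-N\delta .$$
Letting $\delta\downarrow0$ and using compactness, we obtain $\sigma(z^\lambda,p)\ge p^Tx^\lambda$. By density this holds for all $p$. □

For $G$ of class $C^1$ we apply Lemma 2 to $\tilde G=(\theta\circ\varphi,G)$. By (3), the functions
$$q_0\,\theta(\varphi(x))+q^TG(x)-p^Tx,\qquad q_0>0,\ q>0, \tag{7}$$
are coercive, locally uniformly in the parameters. So $d_p$ is finite, and by Danskin's theorem (b) holds wherever the minimizer is unique. Consequently, *$G$ is hull convex if, for all $p$ in a dense set, each of the functions (7) has only one minimizer.*

**Theorem 2** *Let $G$ be real analytic and satisfy $(A)$. The statements of Theorem 1 hold if and only if there is a null set $H\subset\mathbb R^n$ with the following property: for every $p\notin H$ and every differentiable convex $g:\mathbb R^l\to\mathbb R$ with $\nabla g>0$, the function $g(G(x))-p^Tx$ has at most one minimizer.*

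*Proof* The functions (7) are of this form, so the condition is sufficient. For the converse, consider the set
$$E=\big\{(x,y,q,p):\ x\ne y,\ \ G(x)=G(y),\ \ DG(x)^Tq=DG(y)^Tq=p,\ \ p^Tx=p^Ty\big\}.$$
It is an analytic subset of the open set $\{x\ne y\}$, hence a countable union of submanifolds. Along each of them,
$$0=d\big(p^T(x-y)\big)=(x-y)^Tdp+q^Td\big(G(x)-G(y)\big)=(x-y)^Tdp .$$
Thus the projection onto $p$ is nowhere a submersion. By Sard's theorem, the image $H$ of $E$ under this projection is a null set.

Let $G$ be hull convex and suppose that $g(G(x))-p^Tx$ has two minimizers. Lemma 1 provides minimizers $x\ne y$ with $G(x)=G(y)$. Then $(x,y,\nabla g(G(x)),p)\in E$, so $p\in H$. □

*Remark 2* For a single $g$, uniqueness for almost all $p$ is automatic. The content of Theorem 2 is that one null set serves for all $g$. It plays the role of the "hard case" of the trust region problem [15].

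### 4.3 The equivalence of $(D_F)$ and $(D_{FL})$ for maps of rank $n$

We come to the main result.

**Theorem 3** *Let $G$ be real analytic, satisfy $(A)$, and have a Jacobian of rank $n$ at one point. The statements of Theorem 1 hold if and only if there is a finite, possibly empty set $R$ of unit vectors such that*

*(R1) $G\circ s_e=G$ for all $e\in R$;*

*(R2) $\nabla^2(q^TG)(x)\succeq0$ for all $q\in\mathbb R^l_+$ and $x\in\mathbb R^n$ which satisfy*
$$\big(e^T\nabla\varphi(x)\big)\,\big(e^T\nabla(q^TG)(x)\big)>0\qquad\text{for all }e\in R. \tag{8}$$

*In this case one can take $R=R_G$.*

The reflections are produced by the following lemma, which does not need analyticity.

**Lemma 3** *Let $G$ be hull convex and of class $C^2$. Let $\bar x$ be a regular point and $q\in\mathbb R^l_+$, and suppose that $\nabla^2(q^TG)(\bar x)$ is not positive semidefinite. Let $V\subseteq\mathbb R^n$ be an open convex cone containing $\nabla\varphi(\bar x)$ and $\nabla(q^TG)(\bar x)$. Then there is a unit vector $e$ such that $e^\perp\cap V\ne\emptyset$ and $G\circ s_e=G$ on a nonempty open set.*

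*Proof* The hypotheses persist under small changes of $q$, so we may assume $q>0$. Put $\bar z=G(\bar x)$. For a differentiable function $h$ write
$$B_h(x)=h(x)-h(\bar x)-\nabla h(\bar x)^T(x-\bar x).$$
There is a point $y$ with $B_{q^TG}(y)<0$.

*Step 1: a problem with several nondegenerate minimizers.* For $0<\delta<\min_iq_i$, $\eta>0$ and $t\ge0$ define
$$g_t(w)=q^Tw+t\,c^Tw+\delta\,\theta(c^Tw)+\delta\sqrt{\eta^2+|w-\bar z|^2}.$$
This function is smooth and strictly convex, and $\nabla g_t\ge q-\delta\mathbf 1>0$. Moreover,
$$p_t:=\nabla(g_t\circ G)(\bar x)=\nabla(q^TG)(\bar x)+\big(t+\delta\theta'(\varphi(\bar x))\big)\nabla\varphi(\bar x)\in V .$$
Up to an additive constant, $g_t(G(x))-p_t^Tx$ equals $\Lambda(x)+tB_\varphi(x)$, where
$$\Lambda=B_{q^TG}+\delta B_{\theta\circ\varphi}+\delta\Big(\sqrt{\eta^2+|G-\bar z|^2}-\eta\Big).$$

The last term is at most $\delta|G-\bar z|$. We can therefore fix $\delta$ so small that $\Lambda(y)<0$ for all $\eta$. At the points of the finite fibre $G^{-1}(\bar z)$, the Hessian of the last term is $(\delta/\eta)DG^TDG\succ0$. We fix $\eta$ so small that $\nabla^2\Lambda\succ0$ at all these points.

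By (3), $\Lambda$ is coercive, and it has a strict local minimum with value $0$ at $\bar x$. Hence $\{x\ne\bar x:\Lambda(x)\le0\}$ is compact. Let $\bar t>0$ be the maximum of $-\Lambda/B_\varphi$ on this set. Then $\Lambda+\bar tB_\varphi$ is minimized at $\bar x$ and at one or more further points. By Lemma 1, all its minimizers lie in $G^{-1}(\bar z)$. So they are finite in number, and the Hessian is positive definite at each of them.

*Step 2: reduction to two minimizers.* For $(a,p)\in\mathbb R^l\times V$ near $(0,p_{\bar t})$ consider
$$g_{\bar t}(G(x))+a^TG(x)-p^Tx . \tag{9}$$
Lemma 1 still applies to these functions, and they are uniformly coercive. By the implicit function theorem, the minimizers from Step 1 extend to disjoint $C^1$ branches $x_j(a,p)$ of local minimizers. Along them the Hessian $M_j$ of (9) is positive definite and $DG(x_j)$ has rank $n$. Every global minimizer lies on one of the branches. The corresponding values $v_j(a,p)$ are of class $C^2$, with
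$$\nabla v_j=(G(x_j),-x_j).$$

Among the parameters in this neighbourhood with at least two global minimizers, choose one for which their number $N$ is least. Denote these minimizers by $x_1,\dots,x_N$. On a small ball around the chosen parameter no other branch is a global minimizer, and either exactly one or all of $x_1,\dots,x_N$ are.

At the centre of the ball these $N$ points have the same value of $G$, hence of $\varphi$, so no three of them are collinear. Suppose that $N\ge3$. After shrinking the ball, $\{v_1=v_2=v_3\}$ is a submanifold of codimension two, and its complement is connected and dense. On this complement the global minimizer is unique, so its index $j$ is constant. Then $v_j\le v_i$ on the whole ball for all $i\le N$, with equality at the centre. This forces $\nabla v_i=\nabla v_j$ there, a contradiction. Hence $N=2$.

*Step 3: the chord between the minimizers has a constant direction.* On the hypersurface $\Sigma=\{v_1=v_2\}$ both $x_1$ and $x_2$ are global minimizers. Lemma 1 and the equality of the values give
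$$G(x_1)=G(x_2),\qquad p^T(x_1-x_2)=0\qquad\text{on }\Sigma. \tag{10}$$
Put $e=(x_1-x_2)/|x_1-x_2|$. By (10), $(0,e)$ is a unit normal of $\Sigma$, so the tangent space of $\Sigma$ is $\mathbb R^l\times e^\perp$ at every point. Write $\Sigma$ locally as a graph by solving for one coordinate of $p$. The graphing function has zero derivative with respect to $a$. Thus $\Sigma$ is locally a product, and its normal does not depend on $a$.

Differentiating the optimality condition for (9) along a tangent vector $(\dot a,\dot p)$ of $\Sigma$ gives
$$M_j\dot x_j=\dot p-DG(x_j)^T\dot a,\qquad j=1,2. \tag{11}$$
Let $\dot p\in e^\perp$ be given. Since $DG(x_1)$ has rank $n$, we can choose $\dot a$ with $DG(x_1)^T\dot a=\dot p$. Then $\dot x_1=0$. By (10), $DG(x_2)\dot x_2=DG(x_1)\dot x_1=0$, so $\dot x_2=0$ as well. Hence $\dot e=0$. As $\dot e$ does not depend on $\dot a$, the differential of $e$ vanishes identically, and $e$ is constant on a connected piece of $\Sigma$.

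On this piece, $x_2$ lies on the line $x_1+\mathbb Re$, differs from $x_1$, and has the same value of $\varphi$. So $x_2=s_e(x_1)$. By (11), the map $x_1:\Sigma\to\mathbb R^n$ is a submersion, and therefore open. Now (10) shows that $G\circ s_e=G$ on a nonempty open set and that $p\in e^\perp\cap V$. □

*Proof of Theorem 3* *Necessity.* Let $G$ be hull convex and take $R=R_G$, which is finite by Proposition 1. Suppose that (R2) fails at $(q,\bar x)$. It then fails at all points near $\bar x$, so we may assume that $\bar x$ is regular. The open convex cone
$$V=\{p:(e^T\nabla\varphi(\bar x))(e^Tp)>0\ \text{ for all }e\in R\}$$
contains $\nabla\varphi(\bar x)$ and $\nabla(q^TG)(\bar x)$. Let $e$ be the vector given by Lemma 3. By analyticity, $G\circ s_e=G$ everywhere, so $e\in R$. This contradicts $e^\perp\cap V\ne\emptyset$.

*Sufficiency.* Assume (R1) and (R2), and fix $p$ with $e^Tp\ne0$ for all $e\in R$. Such vectors $p$ are dense. Let $h=q_0\,\theta\circ\varphi+q^TG$ with $q_0>0$ and $q>0$. By the observation following (7), it suffices to show that $h(x)-p^Tx$ has only one minimizer. Put
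$$C=\{x:(e^T\nabla\varphi(x))(e^Tp)>0\ \text{ for all }e\in R\}.$$

Every minimizer $x$ lies in $C$. Indeed, $e^T\nabla\varphi(x)=0$ would give $e^Tp=e^T\nabla h(x)=0$ by (2). If $e^T\nabla\varphi(x)$ and $e^Tp$ had opposite signs, then $\tau_e(x)e^Tp>0$, and $s_e(x)$ would have a smaller value than $x$.

Let $x\in C$ satisfy $\nabla h(x)=p$, and put $\hat q=q+q_0\theta'(\varphi(x))c$. Then $\nabla(\hat q^TG)(x)=p$. For small $\varepsilon>0$, the vector $\hat q-\varepsilon c$ is nonnegative and satisfies (8) at $x$. By (R2) and the convexity of $\theta$,
$$\nabla^2h(x)\succeq\nabla^2(\hat q^TG)(x)\succeq\varepsilon\nabla^2\varphi(x)\succ0 .$$
So every zero of $\nabla h-p$ in $C$ is nondegenerate and has index $+1$.

Finally, consider $h_\lambda=(1-\lambda)h+\lambda\varphi$ for $\lambda\in[0,1]$. By (2), $\nabla h_\lambda\ne p$ on the boundary of $C$. By (3), $|\nabla h_\lambda(x)|\ge|\nabla\varphi(x)|>|p|$ outside a ball that does not depend on $\lambda$. On the intersection of $C$ with a larger ball, $\nabla h-p$ and $\nabla\varphi-p$ therefore have the same Brouwer degree. The map $\nabla\varphi-p$ has exactly one zero, which lies in $C$ and has index $+1$. Hence $\nabla h-p$ has exactly one zero in $C$. □

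If $\varphi(x)=|x|^2$, then $R_G$ consists of the unit normals of all mirrors of a finite orthogonal reflection group. Condition (8) then says that $x$ and $\nabla(q^TG)(x)$ lie in the same open chamber. This gives the statement in the introduction.

We also obtain a converse to [17, Theorem 4].

**Corollary 1** *Let $G$ be of class $C^2$ and satisfy $(A)$, and let $DG$ have rank $n$ almost everywhere. Suppose that there is no $e$ for which $G\circ s_e=G$ on a nonempty open set. Then the statements of Theorem 1 hold if and only if every component of $G$ is convex.*

*Proof* Maps with convex components are hull convex. Conversely, let $G$ be hull convex. Lemma 3 with $V=\mathbb R^n$ shows that every $\nabla^2G_i$ is positive semidefinite at all regular points, and these are dense. □

## 5 Special cases

### 5.1 Quadratic constraints and their semidefinite relaxation

Let $G_i(x)=x^TA_ix+b_i^Tx+\gamma_i$ with symmetric matrices $A_i$, and write $A(q)=\sum q_iA_i$ and $b(q)=\sum q_ib_i$. The standard semidefinite relaxation of $S(z)$ is
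$$T(z)=\{x:\ \exists\,Y\succeq xx^T\text{ with }\operatorname{tr}(A_iY)+b_i^Tx+\gamma_i\le z_i\text{ for all }i\}.$$
The pairs $(x,Y)$ with $Y\succeq xx^T$ are exactly the convex combinations of pairs $(y,yy^T)$. So the graph of $T$ is the convex hull of the graph of $S$. It follows that $G$ is hull convex if and only if
$$T(z)=\operatorname{conv}S(z)\quad\text{for all }z\in\mathbb R^l. \tag{12}$$

**Theorem 4** *Let $G$ be quadratic and satisfy $(A)$.*

*(a) Property (12) holds if and only if*
$$H_0=\{b(q)+A(q)x:\ x\in\mathbb R^n,\ q>0,\ A(q)\succeq0,\ \det A(q)=0\}$$
*is a null set.*

*(b) Suppose that $DG$ has rank $n$ at one point. Then (12) holds if and only if there are affine coordinates $(y,u)\in\mathbb R^r\times\mathbb R^{n-r}$, $0\le r\le n$, in which*
$$G_i=\sum_{j=1}^ra_{ij}y_j^2+Q_i(u),\qquad i=1,\dots,l,$$
*and $\sum_iq_iQ_i$ is convex for every $q\ge0$ satisfying $\sum_iq_ia_{ij}\ge0$ for $j=1,\dots,r$.*

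*Proof* (a) If $p\in H_0$, then $q^TG(x)-p^Tx$ has a line of minimizers for some $q>0$. So Theorem 2 gives necessity. If $p\notin H_0$ and $q>0$, this function is bounded below exactly when $A(q)\succ0$, which is the case for $q=c+\varepsilon\mathbf 1$ with small $\varepsilon>0$. Thus Lemma 2 applies with $\tilde G=G$.

(b) Assume (12), and choose coordinates in which $\varphi(x)=|x|^2+\text{const}$. Then $e\in R_G$ if and only if $e$ is a common eigenvector of the $A_i$ and is orthogonal to all $b_i$. If two such vectors were neither parallel nor orthogonal, they would have the same eigenvalue for every $A_i$. All unit vectors in their plane would then belong to $R_G$, contrary to Proposition 1.

We may therefore use the directions in $R_G$ as the first $r$ coordinate axes, which gives the stated form of $G$. Condition (8) now means that $y_j\ne0$ and $\sum_iq_ia_{ij}>0$ for all $j$. Applying (R2) to $q+\varepsilon c$ and letting $\varepsilon\downarrow0$ gives the convexity condition. Conversely, a map of the stated form satisfies (R1) and (R2) for the sign changes of $y_1,\dots,y_r$. □

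*Remark 3* Sufficiency in (b) is the hidden convexity of separable problems familiar from [2] and [3]. The new assertion is that in rank $n$ there are no other examples.

In lower rank there are others. If all singular positive semidefinite matrices $A(q)$ have kernels of dimension at least $l$, then $\dim H_0\le(l-1)+(n-l)<n$, and (12) holds. Multiplicity conditions of this kind were found in [1] and [18].

### 5.2 Maps invariant under reflection groups

Let $\varphi(x)=|x|^2$, and suppose that $h=\psi(y_1^2,\dots,y_r^2,u)$ in orthonormal coordinates $(y,u)$. Let $J$ be the Jacobian of $(y,u)\mapsto(y_1^2,\dots,y_r^2,u)$. Then
$$\nabla^2h=J^T(\nabla^2\psi)J+2\operatorname{diag}(\partial_1\psi,\dots,\partial_r\psi,0),\qquad y_j\,\partial_{y_j}h=2y_j^2\,\partial_j\psi . \tag{13}$$
Thus, at a point where $\nabla^2\psi\succeq0$, the inequalities (8) for these $r$ axes imply $\nabla^2h\succeq0$.

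*Example 1* On $\mathbb R^2$ let
$$G(x,y)=\big(x^2+y^2,\ x^2y^2,\ (x^2-y^2)^2\big),$$
and let $R$ consist of the normals of the two axes and the two diagonals. If $q_2\le4q_3$, then $q^TG$ is a convex function of $(x^2,y^2)$. If $q_2\ge4q_3$, it is a convex function of $((x+y)^2,(x-y)^2)$. By (13), (R2) holds. So $G$ is hull convex, although neither substitution makes all its components convex.

**Proposition 3** *Let $W$ be a finite group generated by orthogonal reflections of $\mathbb R^n$, and let $R$ contain one unit normal of each of its mirrors. There is an analytic map $G$ with $G_1(x)=|x|^2$ and of rank $n$ at some point, for which (R1) and (R2) hold with $R$, while (R2) fails with every proper subset of $R$.*

*Proof* For each $e\in R$ choose a point $x_e\in e^\perp$ that lies on no other mirror, in such a way that the norms $|x_e|$ are pairwise different. The stabilizer of $x_e$ in $W$ is $\{\mathrm{id},s_e\}$, and there are invariant polynomials $I_1,\dots,I_n$ whose Jacobian determinant is not identically zero (see [11]). Write $x=ye+u$ with $u\perp e$, and put
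$$b_e(x)=K^{-2}\exp\big(-K^3y^2-K|u-x_e|^2\big),\qquad\omega(x)=|x|^2+|x|^4 .$$
For large $K$, let $G$ have the components
$$|x|^2,\qquad \omega+K^{-1}I_j\exp(-|x|^2)\quad(j=1,\dots,n),\qquad h_e=\omega+\sum_{w\in W}b_e\circ w\quad(e\in R).$$
This map is analytic and invariant, and it has rank $n$ at some point.

Around the points $wx_e$ fix disjoint closed balls of equal radius, each meeting only one mirror. Outside these balls, the derivatives of the terms added to $\omega$ tend uniformly to zero as $K\to\infty$. So all components have positive definite Hessians there.

On one of the balls, write each component as $\psi(y^2,u)$, where $y$ is the coordinate normal to the mirror. For $|x|^2$ the function $\psi$ is convex, and for $\omega$ its Hessian is uniformly positive definite. A term $b_e\circ w$ centred in this ball contributes a matrix $\succeq-2K^{-1}I$ to $\nabla^2\psi$. The sum $\rho$ of the remaining terms is even in $y$ and tends to zero in $C^4$ on the ball. The identity
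$$\frac{\partial_y\rho(y,u)}{2y}=\frac12\int_0^1\partial_y^2\rho(\tau y,u)\,d\tau,$$
applied twice, shows that the second derivatives of $\rho$ with respect to $(y^2,u)$ tend uniformly to zero. Hence, for large $K$, every component has $\nabla^2\psi\succeq0$ at the points of the ball with $y\neq0$. By (13), (R2) holds.

Finally, as $K\to\infty$ we have $\nabla h_e(x_e)\to(2+4|x_e|^2)x_e$ and $e^T\nabla^2h_e(x_e)e\to-\infty$. So at $x_e$ the component $h_e$ satisfies the inequalities (8) for $R\setminus\{e\}$, but its Hessian is not positive semidefinite. □

*Remark 4* Theorem 3 also applies to spectral constraints. Let $G$ be an analytic map on the symmetric $n\times n$ matrices which satisfies $(A)$ and is invariant under orthogonal conjugation. Let $G^0$ be its restriction to the diagonal matrices. Fan's trace inequality ([9], see also [14]) gives $\sigma_G(z,P)=\sigma_{G^0}(z,\lambda(P))$, where $\lambda(P)$ is the vector of eigenvalues of $P$. Hence $G$ is hull convex if and only if $G^0$ is. If $G^0$ has rank $n$ at some point, this is decided by (R1) and (R2).

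### 5.3 The role of the assumptions

*Example 2* Rank $n-1$ does not suffice in Theorem 3. On the space $\mathbb R^4$ of $2\times2$ matrices $X$, let $G$ consist of the entries of $XX^T$ and their negatives, with $\varphi(X)=\operatorname{tr}XX^T$. This map has rank 3 almost everywhere, and some of its components are not convex.

Here $A(q)$ acts by $X\mapsto MX$ with a symmetric matrix $M$. So $H_0$ consists of singular matrices, and $G$ is hull convex by Theorem 4(a). But the maps $X\mapsto MX$ have no common eigenvector, and therefore $R_G=\emptyset$.

*Example 3* Without $(A)$, hull convexity does not force any symmetry. On $\mathbb R$ let $G(x)=(x^2-1)^2(2x-1)^2$. This function is nonnegative, vanishes at $\pm1$, and is convex on $(-\infty,-1]$ and on $[1,\infty)$. The sets $\operatorname{conv}S(z)$ are therefore the sublevel sets of a convex function, so $G$ is hull convex.

A nontrivial continuous involution of $\mathbb R$ is decreasing. If it preserved $G$, it would map $[-1,\frac12]$ onto $[\frac12,1]$. This is impossible, since $G(0)=1$ and $G<1$ on $[\frac12,1]$.

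For analytic maps of rank less than $n$ that satisfy $(A)$, Theorem 2 gives a necessary and sufficient condition, but we do not obtain an explicit description comparable to Theorem 3.

## References

1. Beck A (2007) Quadratic matrix programming. SIAM Journal on Optimization 17:1224-1238
2. Ben-Tal A, den Hertog D (2014) Hidden conic quadratic representation of some nonconvex quadratic optimization problems. Mathematical Programming 143:1-29
3. Ben-Tal A, Teboulle M (1996) Hidden convexity in some nonconvex quadratically constrained quadratic programming. Mathematical Programming 72:51-63
4. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS 67:5-42
5. Boţ RI, Kassay G, Wanka G (2005) Strong duality for generalized convex optimization problems. Journal of Optimization Theory and Applications 127:45-70
6. Burke JV, Hoheisel T, Nguyen QV (2021) A study of convex convex-composite functions via infimal convolution with applications. Mathematics of Operations Research 46:1324-1348
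7. Combari C, Laghdir M, Thibault L (1994) Sous-différentiels de fonctions convexes composées. Ann. Sci. Math. Québec 18(2):119-148
8. Deimling K (1985) Nonlinear functional analysis. Springer, Berlin
9. Fan K (1949) On a theorem of Weyl concerning eigenvalues of linear transformations I. Proceedings of the National Academy of Sciences USA 35:652-655
10. Hiriart-Urruty JB, Lemaréchal C (1993) Convex analysis and minimization algorithms II. Springer, Berlin
11. Humphreys JE (1990) Reflection groups and Coxeter groups. Cambridge University Press, Cambridge
12. Kutateladze SS (1977) Changes of variables in the Young transformation. Soviet Math. Dokl. 18(2):545-548
13. Lemaréchal C, Renaud A (2001) A geometric study of duality gaps, with applications. Mathematical Programming 90:399-427
14. Lewis AS (1996) Group invariance and convex matrix analysis. SIAM Journal on Matrix Analysis and Applications 17:927-949
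15. Moré JJ, Sorensen DC (1983) Computing a trust region step. SIAM Journal on Scientific and Statistical Computing 4:553-572
16. Vielma JP (2026) Convex analysis for composite functions without K-convexity. arXiv:2601.10843
17. Wanka G, Boţ RI, Vargyas E (2007) On the relations between different duals assigned to composed optimization problems. Mathematical Methods of Operations Research 66:47-68
18. Wang AL, Kılınç-Karzan F (2022) On the tightness of SDP relaxations of QCQPs. Mathematical Programming 193:33-73
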